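# Total Least Squares with Several Right-Hand Sides: Limits of the Chebyshev Center Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating an $n\times k$ matrix $Z$ in the model $(A+\Delta)Z=B+W$, where the perturbation $(\Delta,W)$ has squared Frobenius norm at most $\rho$. For $k=1$ and $\rho<\lambda_{\min}(A^*A)$, Beck and Eldar gave a closed formula for the Chebyshev center, the estimate with the least worst-case error. We study what survives when $k$ is part of the input and the error is measured in the Frobenius norm. If the feasible set is nonempty and bounded, the total least-squares (TLS) estimate is within a factor $2$ of optimal. We prove that no polynomial-time estimator has a smaller constant factor on this class unless P = NP. For a nonempty feasible set with $\rho<\lambda_{\min}(A^*A)$, we show that TLS is within the sharp factor $1+\sqrt{\rho/\lambda_{\min}(A^*A)}$. Computing the center nevertheless remains strongly NP-hard, even arbitrarily close to the system $IZ=I$. Finally, once a bound on the norm of $Z$ is added, even the factor $2^n$ is out of reach unless P = NP. The lower bounds $2$ and $2^n$ use nearly degenerate data with long binary expansions. All results hold in both the real and the complex domain.

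**Key words.** Chebyshev center, total least squares, bounded error estimation, hardness of approximation

**AMS subject classifications.** 65F20, 68Q17, 90C26, 90C47

## 1. Introduction

When several responses are regressed on the same measured variables, one obtains a system $AZ\approx B$ with errors on both sides. We consider the model

$$(A+\Delta)Z=B+W, \tag{1}$$

where $A\in\mathbb F^{m\times n}$ and $B\in\mathbb F^{m\times k}$ are given, $Z\in\mathbb F^{n\times k}$ is to be estimated, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The TLS method [9, 16] selects the $Z$ for which (1) holds with the smallest Frobenius norm $\|(\Delta,W)\|$. Generically this takes one singular value decomposition, whatever the value of $k$. However, TLS minimizes the correction to the data, and not the error in $Z$.

### 1.1. Bounded errors on both sides

Given a noise bound $\rho$, the feasible parameter set is

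$$\mathrm{FPS}=\{Z:\ (1)\text{ holds for some }(\Delta,W)\text{ with }\|(\Delta,W)\|^2\le\rho\}.$$

When this set is nonempty and bounded, put

$$\operatorname{err}(\hat Z)=\max_{Z\in\mathrm{FPS}}\|Z-\hat Z\|,\qquad \operatorname{rad}=\min_{\hat Z}\operatorname{err}(\hat Z).$$

The minimizer is the *Chebyshev center*. We say that $\hat Z$ *attains the ratio* $c$ if $\operatorname{err}(\hat Z)\le c\operatorname{rad}$. Every feasible point attains the ratio $2$, by the triangle inequality [15]. In particular, the TLS estimate does.

Beck and Eldar [3, section 6] showed that for $k=1$ and $\rho<\lambda_{\min}(A^*A)$ the Chebyshev center is

$$(A^*A-\rho I)^{-1}A^*B. \tag{2}$$

In the complex domain they also obtained the exact center under an additional quadratic constraint on $Z$, through a convex problem in two variables. Thus, for one right-hand side, minimizing the worst-case error is about as easy as TLS.

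Later work suggests that this might persist for larger $k$. If the noise is bounded in the *spectral* norm, the feasible set is given by a quadratic matrix inequality. The results of Shakouri, van Waarde, and Camlibel [14] then show, for real data and $\rho<\lambda_{\min}(A^*A)$, that (2) is a Chebyshev center for every $k$. Other extensions of [3] treat several ellipsoids [6] and cases of exactness over $\mathbb R$ [7]. Semidefinite relaxations for errors-in-variables models are developed in [4].

The closest negative results place the difficulty in a long list of constraints or in a prescribed noise pattern. They concern the Chebyshev center of many balls [17], singularity of interval matrices [12], and weighted low-rank approximation [8]. Our set is defined by one unweighted norm bound, and we know of no earlier lower bound for its center.

### 1.2. Paper layout and main results

Section 2 reviews the subspace description of the FPS and the hard problem used in our reductions.

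In section 3 we show that TLS attains the ratio $1+\sqrt{\rho/\lambda_{\min}(A^*A)}$ when the FPS is nonempty and $\rho<\lambda_{\min}(A^*A)$. This bound is sharp and independent of the dimensions.

In section 4 we show that (2) has no tractable replacement under the same hypothesis. For some constant $c$, attaining the ratio $1+n^{-c}$ is NP-hard, even for well-conditioned data with $O(\log n)$ bits per entry.

Section 5 contains the main result. Over all instances with a nonempty bounded FPS, no polynomial-time estimator attains the ratio $2-2^{-n}$ unless P = NP. Thus plain TLS already has the best constant guarantee available in polynomial time.

In section 6 we add the constraint $\|Z\|^2\le\eta$ and rule out the ratio $2^n$, unless P = NP. All our lower bounds have $k=n$. Those of sections 5 and 6 use entries with polynomially many bits, and we do not claim them in the strong sense.

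### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_4$ for the vector $\ell_4$ norm. We put $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$. The matrix $(X;Y)$ has $X$ stacked above $Y$, and $E_{11}=e_1e_1^T$. For $\mathbb F=\mathbb R$, a disc means an interval. Algorithms are deterministic and work with rational numbers in binary. All the instances we construct have real data.

## 2. Subspaces and trilinear forms: A review

Let $M=(A,B)^*(A,B)$. For a $k$-dimensional subspace $\mathcal V\subset\mathbb F^{n+k}$ with orthonormal basis $U$, put $\varphi(\mathcal V)=\operatorname{tr}(U^*MU)$. We call the range of $(Z;-I)$ the *graph* of $Z$, and write $\varphi(Z)$ for the value on this graph.

Equation (1) says that $(\Delta,W)$ agrees with $-(A,B)$ on the graph of $Z$. The smallest such perturbation vanishes on the orthogonal complement. Hence

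$$\mathrm{FPS}=\{Z:\varphi(Z)\le\rho\}.$$

We call $Z$ *strictly feasible* if $\varphi(Z)<\rho$.

Our reductions start from the $2\to4$ operator norm, whose NP-hardness is known [2]. We need a version in which the optimal value for satisfiable instances is known exactly, so we include a proof.

**Lemma 2.1.** *From a Boolean formula one can compute in polynomial time integers $2\le d\le N\le p$, a matrix $V\in\{0,\pm1\}^{p\times d}$ with $V^TV=3NI$, and a rational number $\nu_0^2$ with $1\le\nu_0\le3N$, such that the following holds. The form*

$$\tau(x,y,x')=\sum_{j=1}^p y_j(Vx)_j(Vx')_j$$

*maps the ball $\|x\|^2+\|y\|^2+\|x'\|^2\le3$ onto a disc $\{\zeta\in\mathbb F:|\zeta|\le\nu\}$. If the formula is satisfiable, then $\nu=\nu_0$. Otherwise $\nu\le(1-p^{-3})\nu_0$.*

*Proof.* Karp's reduction [10] gives a graph on $d$ vertices and an integer $2\le q\le d$ such that the clique number $\omega$ is at most $q$, with equality exactly when the formula is satisfiable. By [1], one can list in polynomial time $N\ge d$ vectors in $\{\pm1\}^d$ such that the coordinates of a uniformly chosen one are unbiased and four-wise independent.

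The rows of $V$ are these $N$ vectors, the vectors $e_u\pm e_v$ for each edge $uv$, and $2N-2\deg u$ copies of each $e_u$. Then $V^TV=3NI$. For real $x$, the sign vectors contribute $N(3\|x\|^4-2\|x\|_4^4)$ to $\|Vx\|_4^4$, so

$$\|Vx\|_4^4=3N\|x\|^4+12\sum_{uv\text{ edge}}x_u^2x_v^2 .$$

The Motzkin–Straus theorem [11] states that the last sum has maximum $(1-1/\omega)/2$ on the unit sphere. Thus $\nu:=\max_{\|x\|=1}\|Vx\|_4^2$ satisfies $\nu^2=3N+6-6/\omega$. Complex vectors give the same maximum, because $\|V(a+ib)\|_4^2\le\|Va\|_4^2+\|Vb\|_4^2$ for real $a,b$.

Put $\nu_0^2=3N+6-6/q$. If $\omega<q$, then $\nu^2\le\nu_0^2-6/q^2$, and so $\nu/\nu_0\le1-1/(q^2(N+2))\le1-p^{-3}$.

Finally, on the ball,

$$|\tau|\le\|y\|\,\|Vx\|_4\|Vx'\|_4\le\nu\|x\|\|y\|\|x'\|\le\nu.$$

Equality holds when $x=x'$ is a real unit maximizer and $y_j=(Vx)_j^2/\nu$. Scaling $y$ gives the whole disc. ∎

## 3. The worst-case error of TLS

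Let $\lambda_1\le\dots\le\lambda_{n+k}$ be the eigenvalues of $M$. The minimum of $\varphi$ over subspaces is $\rho_0=\lambda_1+\dots+\lambda_k$. In this section we assume

$$0\le\rho-\rho_0<\lambda_{\min}(A^*A)-\lambda_k,\qquad\text{and put}\qquad \gamma=\Big(\frac{\rho-\rho_0}{\lambda_{\min}(A^*A)-\lambda_k}\Big)^{1/2}. \tag{3}$$

Since $0\le\lambda_k\le\rho_0$, condition (3) holds whenever the FPS is nonempty and $\rho<\lambda_{\min}(A^*A)$. In that case $\gamma^2\le\rho/\lambda_{\min}(A^*A)$.

By (3) and interlacing, $\lambda_k<\lambda_{\min}(A^*A)\le\lambda_{k+1}$. The invariant subspace of $\lambda_1,\dots,\lambda_k$ is therefore unique and contains no nonzero vector $(x;0)$. It is the graph of the TLS estimate $Z_0$. Put

$$U_-=(Z_0;-I),\quad U_+=(I;Z_0^*),\quad P=I+Z_0Z_0^*,\quad Q=I+Z_0^*Z_0,\quad J=Z_0^*P^{-1}.$$

The ranges of $U_-$ and $U_+$ are orthogonal complements, so $M=U_+M_+U_+^*+U_-M_-U_-^*$ for Hermitian matrices $M_\pm$.

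For $H\in\mathbb F^{n\times k}$, let $\mathcal V_H$ be the range of $U_-+U_+P^{-1}H$. Distinct $H$ give distinct subspaces, and

$$\psi(H):=\varphi(\mathcal V_H)=\operatorname{tr}\big[(Q+H^*P^{-1}H)^{-1}(QM_-Q+H^*M_+H)\big]. \tag{4}$$

If $\|HJ\|_2<1$, then $\mathcal V_H$ is the graph of

$$Z(H)=(Z_0+P^{-1}H)(I-JH)^{-1}=Z_0+(I-HJ)^{-1}H. \tag{5}$$

**Lemma 3.1.** *Assume (3). If $\psi(H)\le\rho$, then $\|HJ\|_2\le\gamma$ and $\|H\|_2^2\le\gamma^2\|P\|_2/(1-\gamma^2)$. Moreover, $\mathrm{FPS}=\{Z(H):\psi(H)\le\rho\}$.*

*Proof.* The matrices $O_-=U_-Q^{-1/2}$ and $O_+=U_+P^{-1/2}$ have orthonormal columns. Put $D_\pm=\pm O_\pm^*(M-\lambda_kI)O_\pm\succeq0$ and $g=\lambda_{\min}(A^*A)-\lambda_k$. For every $x$,

$$g\|x\|^2\le(x;0)^*(M-\lambda_kI)(x;0)\le x^*P^{-1/2}D_+P^{-1/2}x.$$

Hence $D_+\succeq gP$.

Let $\varphi(\mathcal V)\le\rho$, and let $O_-C+O_+S$ be an orthonormal basis of $\mathcal V$. Then

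$$g\gamma^2\ge\varphi(\mathcal V)-\rho_0=\operatorname{tr}(S^*D_+S)+\operatorname{tr}\big(D_-(I-CC^*)\big)\ge g\operatorname{tr}(S^*PS).$$

Thus $S^*PS\preceq\gamma^2I=\gamma^2(C^*C+S^*S)$. In particular $\|S\|_2<1$, so $C$ is invertible. With $Y=SC^{-1}$, we get $\mathcal V=\mathcal V_H$ for $H=P^{1/2}YQ^{1/2}$, and $Y^*(P-\gamma^2I)Y\preceq\gamma^2I$.

Let $t=\|P\|_2=\|Q\|_2$. Since $P-\gamma^2I\succeq(1-\gamma^2/t)P$,

$$\|P^{1/2}Y\|_2^2\le\frac{\gamma^2}{1-\gamma^2/t}.$$

This gives the bound on $H$. Also $HJ=P^{1/2}YZ_0^*P^{-1/2}$ and $\|Z_0^*P^{-1/2}\|_2^2=1-1/t$, so $\|HJ\|_2\le\gamma$. The last assertion now follows from (5). ∎

**Theorem 3.2.** *Under (3), the FPS is bounded and $\operatorname{err}(Z_0)\le(1+\gamma)\operatorname{rad}$. For each $\gamma\in(0,1)$, the factor $1+\gamma$ cannot be reduced.*

*Proof.* Boundedness follows from Lemma 3.1. Let $\psi(H)\le\rho$. Since $\psi$ is even, both $Z(H)$ and $Z(-H)$ are feasible, so their distance is at most $2\operatorname{rad}$. By (5),

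$$Z(H)-Z_0=\tfrac12(I+HJ)\big(Z(H)-Z(-H)\big),$$

and the bound follows.

For sharpness take $m=n=k=1$, $A=1$, $B=b>0$, and $\rho=\gamma^2$. The FPS is the disc with center $b/(1-\gamma^2)$ and radius $\gamma\sqrt{b^2+1-\gamma^2}/(1-\gamma^2)$. Since $Z_0=b$, the ratio is $1+\gamma b/\sqrt{b^2+1-\gamma^2}$, which tends to $1+\gamma$ as $b\to\infty$. ∎

## 4. Hardness for well-conditioned data

**Theorem 4.1.** *For every $\alpha\in(0,1/4)$ there is a constant $c$ with the following property. Unless P = NP, no polynomial-time algorithm attains the ratio $1+n^{-c}$ on all instances with $k=n$, with $O(\log n)$ bits per number, and with*

$$\|A-(I;0)\|\le\alpha,\qquad\|B-(I;0)\|\le\alpha,\qquad\rho_0<\rho\le\alpha.$$

These instances satisfy $\rho<\lambda_{\min}(A^*A)$. The idea is that, for $\rho$ near $\rho_0$, the FPS is a slightly bent ellipsoid. We arrange for its longest axes to fill a prescribed subspace $\mathcal H$. The center is then governed by a cubic form on $\mathcal H$, which we make hard to maximize.

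Take $V$ from Lemma 2.1. **In this section, $O(\cdot)$ in estimates hides factors bounded by a fixed power of $p$.** Bit counts $O(\log p)$ have their usual meaning.

### 4.1. The subspace and its cubic form

Put $\theta=\nu/(18\sqrt6N)$, $\theta_0=\nu_0/(18\sqrt6N)$, and $\mu=\theta_0/(2p^3)$. Choose a rational $w\in(0,1)$ with $O(\log p)$ bits such that $\kappa=w/\sqrt{1+w^2}$ lies in $[\theta_0-\mu,\theta_0]$. Then

$$\theta\ge\kappa\ \text{ if the formula is satisfiable},\qquad\theta\le\kappa-\mu\ \text{ otherwise}. \tag{6}$$

Let $n=5p+3$ and $o_j=2j-1$. Let $\Phi$ be the block diagonal matrix with blocks

$$\Phi_0=(2p),\qquad\Phi_\star=\begin{pmatrix}1&w\\-w&2+w^2\end{pmatrix},$$

and, for $j=1,\dots,p$,

$$\Phi_j=4pI+(2p-o_j)\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\qquad
\tilde\Phi_j=4pI+o_j\begin{pmatrix}-1&1&-1\\-1&1&1\\1&-1&3\end{pmatrix}.$$

Then $\Theta=\Phi+\Phi^T$ is diagonal, with entries $t_l\ge2$. Label the first coordinates of $\Phi_0,\Phi_\star,\Phi_j$ by $0,\star,j$, and call these $p+2$ indices *active*. Their values are $t_0=4p$, $t_\star=2$, and $t_j=4p+2o_j$.

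Define the following vectors, each extended by zero outside its block:

- $a_j'=(1,1)^T$ in the block $\Phi_j$;
- $a_j=(1,1,0)^T$ and $u_j=(0,1,1)^T$ in the block $\tilde\Phi_j$;
- $u_\star=(w,1)^T/\sqrt{1+w^2}$ in the block $\Phi_\star$.

The matrix $\Phi_j-t_0I$ is nonzero and nilpotent. The eigenvalues of $\tilde\Phi_j$ are $t_0$, $t_j$, and the odd number $4p+o_j$. Those of $\Phi_\star$ are $2$ and $1+w^2$. It follows that $\ker(\Phi-t_0I)$ is spanned by all the $a_j,a_j'$, and that $\ker(\Phi-t_lI)$ is spanned by $u_l$ for every other active $l$.

For $h\in\mathbb F^n$, let $\xi(h),\xi'(h)\in\mathbb F^p$ list its first coordinates in the blocks $\tilde\Phi_j$ and $\Phi_j$, respectively. Let $\Pi=I-VV^T/(3N)$, the orthogonal projector onto the complement of the range of $V$, and define $\Gamma h=(\Pi\xi(h);\Pi\xi'(h))$. Put $\chi_l=0$ for active $l$ and $\chi_l=1$ otherwise. For an $n\times n$ matrix $X$ with columns $h_l$, set

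$$\Psi_l=(\Phi-t_lI)^T(\Phi-t_lI)+\Gamma^T\Gamma+\chi_lI,\qquad\Psi(X)=\sum_lh_l^*\Psi_lh_l.$$

The zero set $\mathcal H$ of $\Psi$ consists of the matrices whose inactive columns vanish and whose active columns are

$$h_0=\sum_j\big((Vx)_ja_j+(Vx')_ja_j'\big),\qquad h_j=y_ju_j,\qquad h_\star=zu_\star,$$

with $x,x'\in\mathbb F^d$, $y\in\mathbb F^p$, and $z\in\mathbb F$.

**Lemma 4.2.** *For every $X$, $\operatorname{dist}(X,\mathcal H)^2=O(\Psi(X))$. For $X\in\mathcal H$,*

$$\|X\|^2=6N(\|x\|^2+\|x'\|^2)+2\|y\|^2+|z|^2,\qquad
\langle X,X^2\rangle=\Re\,\tau(\bar x,y,x')+\kappa|z|^2\Re z. \tag{7}$$

*In particular, the maximum of $\langle X,X^2\rangle$ over unit $X\in\mathcal H$ with $z=0$ is $\theta$.*

*Proof.* We prove the distance bound column by column. It is immediate for inactive $l$. For active $l$, the blocks of $\Phi-t_lI$ have order at most three and entries with $O(\log p)$ bits. Their nonzero singular values are therefore at least an inverse power of $p$. So $h$ is within $O(\|(\Phi-t_lI)h\|)$ of some $h'\in\ker(\Phi-t_lI)$. For $l\ne0$, this kernel equals $\ker\Psi_l$. For $l=0$,

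$$\operatorname{dist}(h',\ker\Psi_0)=\sqrt2\,\|\Gamma h'\|\le\sqrt2\,(\|\Gamma h\|+\|h-h'\|).$$

This proves the distance bound.

The norm formula follows from $V^TV=3NI$. Next, $\langle X,X^2\rangle=\Re\sum_{i,l}(h_l^*h_i)X_{il}$, and only active $i,l$ contribute. The only such entries that can be nonzero are $X_{j0}=(Vx')_j$ and $X_{\star\star}=\kappa z$. Since $h_0^*h_j=\overline{(Vx)_j}\,y_j$, we obtain (7). The last assertion follows by applying Lemma 2.1 to $(\sqrt{18N}\,\bar x,\sqrt6\,y,\sqrt{18N}\,x')$. ∎

### 4.2. The data

Let $s=p^{-2c'}$, where $c'$ is a sufficiently large integer constant, and let $r=s^{5/2}$. Put

$$Z_0=I-s\Theta,\qquad q_l=\frac1{1+(1-st_l)^2}=\frac{1+st_l}2+O(s^2).$$

Choose a diagonal matrix $D$, with entries that are integer multiples of $s^3$, such that

$$\beta_l:=D_{ll}^2=2q_l-1-s^2(t_l^2+\chi_l)+O(s^3).$$

This is possible because the target value is $st_l+O(s^2)>0$. Define

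$$A=\begin{pmatrix}I\\s\Phi\\s\Gamma\\DZ_0\end{pmatrix},\qquad
B=\begin{pmatrix}Z_0\\s\Phi Z_0\\s\Gamma Z_0\\-D\end{pmatrix},\qquad
\rho=\sum_l\frac{\beta_l}{q_l}+\frac{r^2}2.$$

All these numbers have $O(\log p)$ bits. Both matrices are within $O(\sqrt s)$ of $(I;0)$, and $\rho=O(s)$.

In the notation of section 3, $M_+=I+s^2(\Phi^T\Phi+\Gamma^T\Gamma)$ and $M_-=D^2$. The eigenvalues of $M$ on the range of $U_-$ are $\beta_l/q_l=O(s)$, and the others are at least $1$. Also $A^*A\succeq I$. Hence $Z_0$ is the TLS estimate, $\rho=\rho_0+r^2/2$, and (3) holds with $\gamma=O(r)$.

For $C\in\mathbb F^{n\times n}$, put

$$g(C)=\max\{\langle X,X^2-C\rangle:X\in\mathcal H,\ \|X\|=1\}.$$

**Lemma 4.3.** *Uniformly in $C$,*

$$\operatorname{err}(Z_0+\tfrac12r^2C)^2\ge r^2+r^3\big(g(C)-O(\sqrt s)\big).$$

*If $\|C\|\le1$, the left side is also at most $r^2+r^3(g(C)+O(\sqrt s))$.*

*Proof.* By Lemma 3.1, every feasible point is $Z(rX)$ with $X=O(1)$. Expanding (4) for a matrix $H$ with columns $h_l$ gives

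$$\psi(H)-\rho_0=\sum_lh_l^*(q_lM_+-\beta_lP^{-1})h_l+O(\|H\|^4).$$

Since $P^{-1}=\frac12(I+s\Theta)+O(s^2)$, the choice of $\beta_l$ yields

$$2(q_lM_+-\beta_lP^{-1})=I+s^2\big(\Phi^T\Phi-t_l\Theta+(t_l^2+\chi_l)I+\Gamma^T\Gamma\big)+O(s^3)=I+s^2\Psi_l+O(s^3).$$

Also $J=\frac12I+O(s)$. Thus, for $X=O(1)$,

$$\frac{2(\psi(rX)-\rho_0)}{r^2}=\|X\|^2+s^2\Psi(X)+O(s^3),\qquad
Z(rX)=Z_0+rX+\tfrac12r^2X^2+O(r^2s). \tag{8}$$

Feasibility means that the first quantity in (8) is at most $1$. Note that $s^3=r\sqrt s$.

For the lower bound, take a unit $X\in\mathcal H$. By (8), shrinking $X$ by a suitable factor $1-O(s^3)$ gives a feasible point $Z=Z_0+rX+R$ with $R=\frac12r^2X^2+O(rs^3)$. For every $C$,

$$\|Z-Z_0-\tfrac12r^2C\|^2\ge r^2+2r\langle X,R-\tfrac12r^2C\rangle\ge r^2+r^3\langle X,X^2-C\rangle-O(r^2s^3).$$

For the upper bound, let $\psi(rX)\le\rho$ and $\|C\|\le1$. By (8),

$$r^{-2}\|Z(rX)-Z_0-\tfrac12r^2C\|^2=\|X\|^2+r\langle X,X^2-C\rangle+O(s^3). \tag{9}$$

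Feasibility lets us write $\|X\|^2=1-a+O(s^3)$ with $s^2\Psi(X)\le a\le2$. By Lemma 4.2, $X$ is within $O(\sqrt a/s+s^3)$ of a unit matrix in $\mathcal H$. So (9) is at most

$$1+rg(C)-a+O(r\sqrt a/s)+O(s^3).$$

Maximizing over $a\ge0$ bounds $-a+O(r\sqrt a/s)$ by $O(r^2/s^2)=O(s^3)$. ∎

### 4.3. Proof of Theorem 4.1

Take $c=6c'$, so that $n^{-c}\le s^3$. Suppose that $\hat Z=Z_0+\frac12r^2\hat C$ attains the ratio $1+n^{-c}$. Lemma 4.3 gives $g(\hat C)\le g(C)+O(\sqrt s)$ whenever $\|C\|\le1$. For large $c'$, therefore,

$$g(\hat C)<g(C)+\mu^2/160\qquad\text{for all }\|C\|\le1. \tag{10}$$

Let $X_\star\in\mathcal H$ have $z=1$ and $x=x'=0$, $y=0$. Put $\hat c=\langle X_\star,\hat C\rangle$. We show that $\hat c$ decides satisfiability.

*Suppose the formula is satisfiable.* By (6) and (7), $g(0)=\theta$, attained at a unit matrix $X_0$ with $z=0$. Changing the signs of two of $x,y,x'$ gives three more maximizers, and the four sum to zero. We may therefore assume $\langle X_0,\hat C\rangle\le0$. If $\hat c\ge\mu/4$, take $X=\sqrt{1-t^2}\,X_0-tX_\star$ with $t=\mu/20$. Since $\theta,\kappa\le1$,

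$$g(\hat C)\ge\theta(1-t^2)^{3/2}-\kappa t^3+t\hat c\ge\theta-\tfrac52t^2+5t^2=\theta+\mu^2/160.$$

This contradicts (10). Hence $\hat c<\mu/4$.

*Suppose the formula is unsatisfiable.* Take $C=\frac12\mu X_\star$. Writing $b=|z|^2$, we get from (7) and (6)

$$g(C)\le\max_{0\le b\le1}\big\{\theta(1-b)+|\kappa b-\mu/2|\big\}=\kappa-\mu/2,$$

because the expression in braces is convex in $b$. On the other hand, $X=X_\star$ gives $g(\hat C)\ge\kappa-\hat c$. So (10) implies $\hat c>\mu/3$.

The two cases can be distinguished in polynomial time. ∎

## 5. The factor two is optimal

### 5.1. Encoding structured noise

The noise in (1) has no prescribed pattern. The next lemma shows that the data can nevertheless force it to act like noise on a few diagonal entries. The Hessian of $\varphi$ has weights of the form $a_i+a_j$, and a geometric scaling makes all but selected diagonal weights large.

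Let $\mathcal B=\{\delta\in\mathbb F^h:\|\delta\|^2\le3\}$ and $D_\delta=\operatorname{diag}(\delta)$. We use functions of the form

$$f(\delta)=c+u^T(I-D_\delta T)^{-1}D_\delta v, \tag{11}$$

a representation that is standard in robust control [5].

**Lemma 5.1.** *Let $c,u,v,T$ and $\varepsilon\in(0,1)$ be real and rational. Let $\Lambda$ be an integer such that $\|(I-D_\delta T)^{-1}\|_2\le\Lambda$ on $\mathcal B$. In time polynomial in the bit length of these data, one can compute an instance $(A,B,\rho)$ with $n=k=2h+1$ and $m=2n$, and a rational $s\ne0$, with the following properties.*

(i) *For every $Z\in\mathrm{FPS}$ there are $\delta\in\mathcal B$ and $\zeta\in\mathbb F$ with $|\zeta-f(\delta)|\le\varepsilon$ and $\|\zeta sZ-E_{11}\|\le\varepsilon$.*

(ii) *For every $\delta\in\mathcal B$ with $f(\delta)\ne0$ there is a strictly feasible $Z^\delta$ with $\|f(\delta)sZ^\delta-E_{11}\|\le\varepsilon$. If $c\neq0$, then $Z^0$ is rational and computable in polynomial time.*

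*Proof.* Let $\ell$ be the bit length of the data. We first choose a large integer $K$ and then a small rational $\sigma>0$. Here $O(\cdot)$ hides factors at most $2^{\mathrm{poly}(\ell)}$, and $O_K(\cdot)$ hides factors at most $K^{\mathrm{poly}(\ell)}$, for fixed polynomials. All requirements below can thus be met with polynomially many bits.

*The instance.* Put

$$G(\delta)=\begin{pmatrix}c&u^T&0\\v&T&-I\\0&-I&D_\delta\end{pmatrix},\qquad G=G(0).$$

Call the last $h$ diagonal positions *free*. Let $a_i=\frac12K^{-4i}$ if $(i,i)$ is free, and $a_i=\frac12K^{2-4i}$ otherwise. Define

$$w_{ij}=(a_i+a_j)K^{2i+2j},\qquad\|X\|_w^2=\sum_{i,j}w_{ij}|X_{ij}|^2.$$

Then

$$w_{ij}=1\ \text{ at free positions},\qquad w_{ij}\ge K^2/2\ \text{ at all other positions}. \tag{12}$$

Let $F_{ij}=-\sigma(a_i+a_j)K^{i+j}G_{ij}$. Let $S_\pm$ be rational diagonal matrices with entries within $\sigma^2$ of $\sqrt{1\pm a_i}$. Set

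$$A=(S_-;\,S_+^{-1}F),\qquad B=(0;\,S_+),\qquad\rho=\|A\|^2+\sigma^2\big(3+2/K-\|G\|_w^2\big).$$

Then

$$A^*A=I-\operatorname{diag}(a)+O_K(\sigma^2),\qquad B^*B=I+\operatorname{diag}(a)+O_K(\sigma^2),\qquad B^*A=F.$$

*The feasible subspaces.* By the polar decomposition, every $n$-dimensional subspace $\mathcal V\subset\mathbb F^{2n}$ has an orthonormal basis $(C;S)$ with $C=(I-S^*S)^{1/2}$. In this basis,

$$\varphi(\mathcal V)-\|A\|^2=\sum_{i,j}(a_i+a_j)|S_{ij}|^2+2\langle S,FC\rangle+O_K(\sigma^2\|S\|^2). \tag{13}$$

We have $a_i+a_j\ge K^{-4n}$, $F=O_K(\sigma)$, and $\|C\|_2\le1$. For small $\sigma$, the inequality $\varphi(\mathcal V)\le\rho$ therefore forces $S=O_K(\sigma)$. Then $C$ is invertible, and $\mathcal V$ is the range of $(I;Y)$, where

$$Y=SC^{-1}=\sigma RXR,\qquad R=\operatorname{diag}(K,K^2,\dots,K^n),\qquad X=O_K(1).$$

For any $X=O_K(1)$, the subspace so defined has $S=Y+O_K(\sigma^3)$ and $C=I+O_K(\sigma^2)$. Thus (13) becomes

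$$\varphi(\mathcal V)=\rho+\sigma^2\big(\|X-G\|_w^2-3-2/K\big)+O_K(\sigma^4).$$

Choose $\sigma$ so that the last term has modulus at most $\sigma^2/K$. Then $X=G(\delta)$ gives $\varphi(\mathcal V)<\rho$ for every $\delta\in\mathcal B$. Conversely, $\varphi(\mathcal V)\le\rho$ implies $\|X-G\|_w^2\le3+3/K$. By (12), this gives

$$X=G(\delta)+O(1/K)\quad\text{for some }\delta\in\mathcal B. \tag{14}$$

*The feasible matrices.* The subspace is a graph exactly when $X$ is invertible, and it is then the graph of $Z=-Y^{-1}$. With $s=-\sigma K^2$,

$$sZ=R_1X^{-1}R_1,\qquad R_1=KR^{-1}=E_{11}+O(1/K).$$

Block elimination shows that the trailing $2h\times2h$ block of $G(\delta)$ has an inverse of size $O(1)$, and that its Schur complement is $f(\delta)$. For large $K$ and $X$ as in (14), the trailing block of $X$ therefore has an inverse of size $O(1)$, and its Schur complement is $\zeta=f(\delta)+O(1/K)$.

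The matrix $X$ is invertible exactly when $\zeta\ne0$. In that case the block inverse formula shows that $\zeta X^{-1}=O(1)$, with $(1,1)$ entry equal to $1$. Hence $\zeta sZ=E_{11}+O(1/K)$. Taking $K$ large proves (i). Taking $X=G(\delta)$, so that $Z^\delta=-(\sigma RG(\delta)R)^{-1}$, proves (ii). ∎

The form $\tau$ of Lemma 2.1 has the representation (11). Take $\delta=(x;y;x')$, $c=0$, and

$$T_0=\begin{pmatrix}0&0&0\\V&0&0\\0&V^T&0\end{pmatrix},\qquad v_0=(\mathbf 1;0;0),\qquad u_0=(0;0;\mathbf 1). \tag{15}$$

Since $(D_\delta T_0)^3=0$, we have $u_0^T(I-D_\delta T_0)^{-1}D_\delta v_0=\tau(\delta)$, and the finite Neumann series supplies a bound $\Lambda$.

### 5.2. The lower bound

**Theorem 5.2.** *Consider instances with $k=n$ and $m=2n$ whose FPS is bounded and for which a strictly feasible rational point is supplied. Unless P = NP, no polynomial-time algorithm does either of the following on all such instances:*

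(a) *attain the ratio $2-2^{-n}$;*

(b) *estimate $\operatorname{rad}$ within a factor $2^n$.*

*Proof.* Take $\tau$ from Lemma 2.1, and put $n=2(2d+p)+1$ and $\xi=4^{-n-1}/(p^3+8)$. Choose a rational $\beta$, with polynomially many bits, such that $\xi\le1-\beta\nu_0\le2\xi$. Apply Lemma 5.1 to $f=1-\beta\tau$ with $\varepsilon=\xi^2/8$. The supplied point is $Z^0$.

Let $b=1/(1-\beta\nu)$. The range of $f$ is the disc with center $1$ and radius $\beta\nu$, so $\Re f\ge1/b\ge\xi$. Therefore the range $\mathcal D$ of $1/f$ lies in the disc with diameter $[0,b]$. It contains both $1$ and $b$.

In Lemma 5.1(i) we have $|\zeta|\ge\xi/2$, and hence

$$\|sZ-E_{11}/f(\delta)\|\le2\varepsilon/\xi+2\varepsilon/\xi^2\le1.$$

Together with (ii), this shows that $s\cdot\mathrm{FPS}$ and $\mathcal DE_{11}$ are within Hausdorff distance $1$. So the FPS is bounded, and for every $\hat Z$,

$$\frac{b-3}2\le|s|\operatorname{rad}\le\frac b2+1,\qquad
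|s|\operatorname{err}(\hat Z)\ge\max\{\|s\hat Z\|-2,\ b-1-\|s\hat Z\|\}. \tag{16}$$

Suppose that $\hat Z$ attains the ratio $2-2^{-n}$. If the formula is unsatisfiable, then $b\le p^3$, and (16) gives

$$\|s\hat Z\|\le b+4\le p^3+4.$$

If it is satisfiable, then $b\ge1/(2\xi)=2\cdot4^n(p^3+8)$, and (16) gives

$$\|s\hat Z\|\ge b-1-(2-2^{-n})(b/2+1)\ge2^{-n-1}b-3\ge p^3+5.$$

Thus $\|s\hat Z\|$ decides satisfiability, which proves (a). By (16), the lower bound on $|s|\operatorname{rad}$ in the satisfiable case exceeds $4^n$ times the upper bound in the unsatisfiable case. This proves (b). ∎

*Remark 5.1.* Part (a) is tight, since the supplied point attains the ratio $2$. So does TLS, without using that point. Indeed, if the FPS is bounded and $\rho>\rho_0$, every subspace minimizing $\varphi$ is a graph. Otherwise nearby graphs would give arbitrarily large feasible matrices. One singular value decomposition therefore produces a feasible estimate.

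## 6. Extension to the regularized problem

We now add a norm bound and consider

$$\mathrm{FPS}_\eta=\{Z\in\mathrm{FPS}:\|Z\|^2\le\eta\},$$

with error and radius taken over this set. For $k=1$ and $\mathbb F=\mathbb C$, its exact center is found in [3, section 6.2] under strict feasibility.

**Theorem 6.1.** *Unless P = NP, no polynomial-time algorithm attains the ratio $2^n$ for $\mathrm{FPS}_\eta$ on all instances with $k=n$ and $m=2n$ in which some point satisfies both constraints strictly.*

*Proof.* Suppose that such an algorithm exists. Given two formulas, exactly one of which is satisfiable, we show how to identify the satisfiable one.

Apply Lemma 2.1 to both formulas, obtaining $\tau_i$ and $\nu_{0,i}$ for $i=1,2$. Let $p$ be the larger of the two row counts. For a large integer $b$, choose rationals $\beta_i$ with $b-1\le1/(1-\beta_i\nu_{0,i})\le b$, and put

$$f(\delta_1,\delta_2)=\frac1{1-\beta_1\tau_1(\delta_1)}-\frac1{1-\beta_2\tau_2(\delta_2)}.$$

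This function has the form (11). By the Sherman–Morrison formula, replacing $(T_0,u_0)$ in (15) with $(T_0+\beta v_0u_0^T,\beta u_0)$ represents $\beta\tau/(1-\beta\tau)$. A direct sum represents the difference of two such terms, which is $f$. Since $|1-\beta_i\tau_i|\ge1/b$ on $\mathcal B$, the same formula gives a bound $\Lambda$ of polynomial bit length.

Apply Lemma 5.1 with $\varepsilon=1/b$, and set $\eta=(s(b-4))^{-2}$. The dimension $n$ does not depend on $b$.

Suppose that only the first formula is satisfiable. Choosing $\delta_1$ with $\tau_1(\delta_1)=\nu_{0,1}$ and $\delta_2=0$ gives $f(\delta)\ge b-2$. The point $Z^\delta$ satisfies both constraints strictly, because

$$\|sZ^\delta\|\le\frac{1+1/b}{b-2}<\frac1{b-4}.$$

Now take any $Z\in\mathrm{FPS}_\eta$, with $\zeta$ as in Lemma 5.1(i). The norm bound gives $|\zeta|\ge(1-1/b)(b-4)\ge b-5$. The second term of $f$ has modulus at most $p^3$. So $\zeta$ is within $p^3+1$ of a point $\zeta_1$ in the disc with diameter $[0,b]$. For such a point,

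$$|b-\zeta_1|^2\le b^2-|\zeta_1|^2\le2b(p^3+6).$$

It follows that $\|bsZ-E_{11}\|\le C_0\sqrt{p^3/b}$ for an absolute constant $C_0$.

Choose $b$ so that this bound is at most $2^{-n}/4$. Polynomially many bits suffice. An estimate with ratio $2^n$ then satisfies

$$\|bs\hat Z-E_{11}\|\le(2^n+1)2^{-n}/4\le1/2.$$

Hence $\Re(s\hat Z_{11})>0$. If only the second formula is satisfiable, the same argument with $-E_{11}$ gives $\Re(s\hat Z_{11})<0$.

We finish with Selman's self-reduction argument [13]. Given a formula, set one variable to true and to false, and apply the test to the two resulting formulas. Stop the algorithm at its polynomial time bound, choosing arbitrarily if it gives no answer. Keep the selected formula and repeat. If the original formula is satisfiable, every step preserves satisfiability: the test is correct when only one branch is satisfiable, and either choice works when both are. Checking the final assignment decides satisfiability in polynomial time. ∎

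## 7. Conclusion

TLS extends from one right-hand side to many at little cost, but its Chebyshev center counterpart does not, unless P = NP. Under the hypothesis $\rho<\lambda_{\min}(A^*A)$ of [3], the center is strongly NP-hard to compute, while TLS is within the sharp factor $1+\sqrt{\rho/\lambda_{\min}(A^*A)}$. Over all nonempty bounded feasible sets, the factor $2$ of TLS is the best constant attainable in polynomial time. With an added norm constraint, even the factor $2^n$ is unattainable.

Our reductions need a growing number of right-hand sides, and those of sections 5 and 6 also need exponentially small gaps between singular values. We leave open the best ratio for data with $O(\log n)$ bits per entry.
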